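# Sharp Width Bounds for Reductions between Normal ASP and SAT – How Much Harder Is Normal ASP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency of normal answer set programs (ASP) and propositional satisfiability (SAT) are both NP-complete, but they behave differently on instances of small treewidth. Hecher translated normal programs of treewidth $k$ into formulas of treewidth $O(k\log k)$. Assuming the Exponential Time Hypothesis (ETH), he also excluded runtime $2^{o(k\log k)}\cdot\mathrm{poly}(n)$ for consistency. We replace these estimates by sharp ones that do not use ETH.

First, the worst-case treewidth needed by a CNF formula that preserves the answer sets is $\log_2\big(k!/(\ln\frac32)^k\big)\pm O(\log k)$. For pathwidth, the value is $\log_2\big(k!/(\ln 2)^k\big)\pm O(\log k)$. Both lower bounds are unconditional.

Second, a formula given with a path decomposition of width at most $\log_2\big(k!/(\ln 2)^k\big)$ reduces in polynomial time to a normal program of pathwidth $k+O(1)$. Given a tree decomposition of width $k$, consistency can be decided in time $k!/(\ln 2)^k\cdot\mathrm{poly}(n)$. By our reduction, no factor superpolynomial in $k$ can be saved, unless SAT with a given path decomposition of width $w$ can be solved in time $2^w/w^{\omega(1)}\cdot\mathrm{poly}(n)$.

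## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a set of rules, and its solutions are the answer sets of this program. The *consistency problem* asks whether an answer set exists. For normal programs it is NP-complete, like SAT. In contrast to SAT, every true atom needs a derivation that does not depend on itself.

Treewidth makes the cost of this requirement visible. Given a tree decomposition of width $w$, SAT can be solved in time $2^w\cdot\mathrm{poly}(n)$. Hecher [13] reduced normal programs of treewidth $k$ to formulas of treewidth $O(k\log k)$. His main theorem states that, under ETH, consistency cannot be decided in time $2^{o(k\log k)}\cdot\mathrm{poly}(n)$, even if $k$ is the pathwidth.

These results leave a gap of $k^{\Theta(k)}$ in the runtime. Moreover, subexponential algorithms for 3-SAT have since been reported (see [20]), so the lower bound needs another foundation. We address both points. Our results are governed by two functions, where $\log$ denotes the binary logarithm:
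$$
\Lambda_2(k)=\log\frac{k!}{(\ln 2)^k}\approx\log k!+0.529\,k,\qquad
\Lambda_3(k)=\log\frac{k!}{(\ln \frac32)^k}\approx\log k!+1.302\,k .
$$

**Contributions.** All algorithms below receive a decomposition as part of the input.

1. We give a polynomial-time reduction from normal programs to SAT that preserves answer sets. It turns treewidth $k$ into $\Lambda_3(k)+O(\log k)$, and pathwidth $k$ into $\Lambda_2(k)+O(\log k)$ (Theorems 1 and 2).
2. Among translations that preserve answer sets, both bounds are optimal up to the additive term $O(\log k)$. This needs no complexity assumption and holds for formulas of any size (Theorem 3).
3. Conversely, we reduce SAT of pathwidth at most $\Lambda_2(k)$ in polynomial time to normal programs of pathwidth $k+O(1)$ (Theorems 4 and 5).
4. Consistency can be decided in time $k!/(\ln 2)^k\cdot\mathrm{poly}(n)$ for treewidth $k$ (Proposition 1). For pathwidth, a factor $k^{\omega(1)}$ can be saved if and only if a factor $w^{\omega(1)}$ can be saved for SAT of pathwidth $w$. We prove similar equivalences for larger savings (Theorem 6).

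**Related Work.** Fichte and Hecher [11] decide consistency in time $k!\,2^{O(k)}\cdot\mathrm{poly}(n)$, and Fandinno and Hecher [10] do better when positive cycles are restricted. The closest earlier work is Hecher's reduction [14] from SAT of treewidth $w$ to normal programs of treewidth $O(w/\log w)$. The idea of storing assignments in derivation orders is taken from there. That reduction loses a constant factor in the width and produces programs of size exponential in $w$. Ours loses an additive constant and has polynomial size, but it requires a path decomposition. A related $2^{\Theta(k\log k)}$ trade-off is known for two-way alternating automata [12].

SAT parameterized by width serves as a reference problem for Iwata and Yoshida [15] and Lampis [16]; see also [21]. Molter [20] recovers effective versions of several slightly superexponential lower bounds from $\mathrm{FPT}\ne\mathrm{W}[1]$. Rectangle arguments for the treewidth of CNF encodings appear in [4, 19].

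We also use Barrington's theorem [1], the repetition argument of Lokshtanov, Marx and Saurabh [18], checksums in the style of Berger [3], enumerative coding [6], coding with small carries [7, 8], and summation with respect to the Euler characteristic [22].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, denote the input size by $n$, and assume $k\ge2$ in asymptotic bounds. Throughout, $r\in\{2,3\}$ and $\lambda_r=\ln\frac r{r-1}$, so that $2^{\Lambda_r(k)}=k!/\lambda_r^k$. Changing $k$ by a constant changes $\Lambda_r(k)$ by $O(\log k)$.

**Answer Set Programming (ASP).** A *normal program* $\Pi$ is a finite set of rules
$$h\leftarrow b_1,\dots,b_i,\neg b_{i+1},\dots,\neg b_j$$
over atoms $\mathrm{at}(\Pi)$. The *head* $h$ may be absent, in which case the rule is a *constraint*. The atoms $b_1,\dots,b_i$ form the *positive body*. A set $M$ of atoms is a *model* if every rule whose body is true in $M$ has a head in $M$. A set $U\subseteq M$ is *unfounded* if every rule with head in $U$ and body true in $M$ has a positive body atom in $U$. For a model $M$, the following are equivalent [9, 17]:

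- $M$ is an *answer set*.
- $M$ has a linear order in which every atom is *proven*: it is the head of a rule whose body is true and whose positive body atoms precede it.
- No nonempty subset of $M$ is unfounded.

A CNF formula *represents* $\Pi$ if its models, restricted to $\mathrm{at}(\Pi)$, are exactly the answer sets. This is what we mean by preserving answer sets. The $O(k\log k)$ reduction of [13] has this property.

**Tree Decompositions (TDs).** The *primal graph* of a program or formula joins two atoms or variables if they share a rule or clause. All widths refer to this graph. A *TD* consists of a tree $T$ and *bags* $\chi(t)$ of vertices. Every edge must lie in a bag, and the nodes containing a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. If $T$ is a path, we speak of a *path decomposition*.

In polynomial time and at equal width, a TD can be made *nice*. Then the root and the leaves have empty bags, and every inner node *introduces* a vertex, *forgets* a vertex, or *joins* two children with the same bag. Path decompositions need no joins. For width $k$, a top-down pass gives every vertex a *slot* in $[k+1]$ such that the vertices of each bag have distinct slots.

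Shifting turns a head-cycle-free program into a normal program with the same answer sets [2] and the same primal graph. Our results therefore cover head-cycle-free programs too.

**Colored Lists.** An *$r$-list* $W$ is a linearly ordered finite set of *tokens*, each with a color in $\{0,\dots,r-1\}$. For a nonempty set $U$ of tokens, $W(U)$ is the color of the first token of $U$. A *run* is a maximal interval of one color. Swapping neighbors within a run changes no value $W(U)$.

Suppose the tokens are the elements of $[m]$, in the order $\pi_1,\dots,\pi_m$ and with colors $s_1,\dots,s_m$. Positions $i,i+1$ form a *defect* if $s_i=s_{i+1}$ and $\pi_i>\pi_{i+1}$. The *code* of the list is the word $\sigma_1\cdots\sigma_m$, where
$$\sigma_i=(e_i,s_i),\qquad e_i=|\{j\le i:\pi_j\le\pi_i\}| .$$
This is a colored Lehmer code. It is a bijection between the lists on $[m]$ and $\Sigma_1\times\dots\times\Sigma_m$, where $\Sigma_i=[i]\times\{0,\dots,r-1\}$. We write $(e,s)\to(e',s')$ if $s\ne s'$ or $e<e'$. Codes have three properties.

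- **(C1)** We have $\pi_i<\pi_{i+1}$ iff $e_i<e_{i+1}$. So positions $i,i+1$ form no defect iff $\sigma_i\to\sigma_{i+1}$.
- **(C2)** Swapping the tokens at positions $i,i+1$ affects only $\sigma_i,\sigma_{i+1}$. It replaces $(e_i,e_{i+1})$ by $(e_{i+1}-1,e_i)$ if $e_i<e_{i+1}$, and by $(e_{i+1},e_i+1)$ otherwise.
- **(C3)** Changing $e_i$ by $\pm1$ exchanges two tokens, namely $\pi_i$ and the next larger or smaller token among $\pi_1,\dots,\pi_{i-1}$. All other tokens keep their positions and colors.

**Example 1.** Write colors as subscripts. The list $W=3_1\,1_0\,4_0\,2_0$ has code $(1,1)(1,0)(3,0)(2,0)$ and one defect, at positions $3,4$. We have $W(\{1,3\})=1$ and $W(\{2,4\})=0$.

**Lemma 1 (Counting lists).**

(a) *The number $N_r(m)$ of defect-free $r$-lists on $[m]$ lies between $2^{\Lambda_r(m)}$ and $2\cdot2^{\Lambda_r(m)}$.*

(b) *At most $(2m+2)^{d+1}2^{\Lambda_r(m)}$ of the $r$-lists on $[m]$ have at most $d$ defects.*

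(c) *A defect-free list $W$ is determined by the values $W(U)$ with $1\le|U|\le2$.*

*Proof.* (a) The case $m=0$ is trivial, so let $m\ge1$. A defect-free list is an ordered partition of $[m]$ into some number $j$ of runs, together with one of $r(r-1)^{j-1}$ colorings. Put $\lambda=\lambda_r$ and $p_b=(r-1)\lambda^b/b!$ for $b\ge1$. These numbers sum to $1$. Let $u_m$ be the probability that a random walk from $0$ with step distribution $(p_b)$ visits $m$. Summing over the run lengths gives
$$N_r(m)=e^{\lambda}\,u_m\,m!/\lambda^m .$$
The upper bound follows from $e^\lambda\le2$. For the lower bound, note that $\sum_{b'\ge b}p_{b'}\le e^\lambda p_b$. Considering the last point visited below $m$, we get
$$1=\sum_{b=1}^m u_{m-b}\sum_{b'\ge b}p_{b'}\le e^\lambda\sum_{b=1}^m u_{m-b}\,p_b=e^\lambda u_m .$$

(b) Such a list consists of $d+1$ defect-free pieces, possibly empty. There are at most $(m+1)^d$ choices of their lengths. By (a), each choice yields at most $2^{d+1}m!/\lambda^m$ lists.

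(c) The values give all colors and the order of any two tokens of different colors. Two tokens of equal color either have a token of another color between them, which reveals their order, or lie in one run, which is increasing. ∎

## 3 A Treewidth-Aware Reduction to SAT

Fix a normal program $\Pi$ and a nice TD of width $k$, and put $m=k+1$. Let $r=2$ if there are no join nodes, and $r=3$ otherwise. Assign every rule to one node whose bag contains its atoms.

The reduction of [13] stores an ordering of each bag. We show that the order within a run of proven atoms, or within a run of unproven atoms, may be discarded. We then store what remains with only $O(\log k)$ redundant bits.

### 3.1 Verifying Answer Sets with Colored Lists

A *state* is an $r$-list on $[m]$ together with a number $\ell\in\{0,\dots,m\}$. The first $\ell$ tokens are *live* and the others are *dead*. We identify the atoms of the current bag with their slots. Live tokens stand for true atoms, and color $0$ means "not yet proven".

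A *shuffle* is a sequence of at most $m^2$ swaps of neighbors that have equal colors and are both live or both dead. *Recoloring $i\mapsto j$* goes through the tokens one at a time and changes color $i$ to $j$, with shuffles before and after each token.

The following nondeterministic *verifier* works bottom-up. It may shuffle before and after every action.

- **Leaf.** Start with $\ell=0$ and the increasing list of color $0$.
- **Introduce $a$.** Either do nothing, or give $a$ color $0$, move it to any position at most $\ell+1$, and increase $\ell$.
- **Forget $a$.** Reject unless the propositional variable $a$ is true exactly if the token $a$ is live. If it is live, reject unless its color is $1$. Then move it to position $\ell$, give it color $0$, and decrease $\ell$.
- **Join.** Guess a state with list $W^*$ and make three copies. Recoloring the first by $2\mapsto0$ must yield the final state of the first child. Recoloring the second by $1\mapsto0$ and then $2\mapsto1$ must yield the final state of the second child. Recolor the third by $2\mapsto1$ and continue with it.
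- **Rule.** The rules of a node are processed after its own action. Reject if the set of live atoms violates the rule. If its body is true and all positive body atoms precede the head, optionally give the head color $1$.

Tokens are moved by swaps of neighbors. An execution is *tidy* if every list in it, including those during moves and shuffles, has at most $9$ defects.

### 3.2 Storing Lists in Few Variables

Consider a memory of $w$ one-bit *cells* and a *register* of $O(\log m)$ bits. An *instruction* names one cell and gives a table of permitted changes of this cell and the register. The table may depend on one propositional variable. If no change is permitted, the execution rejects. A *procedure* is a sequence of instructions.

**Lemma 2 (Compact storage).** *States with at most $9$ defects have unique representations in a memory of $w=\Lambda_r(m)+O(\log m)$ cells such that the following holds. Each shuffle, recoloring, and leaf, introduce, forget or rule action, restricted to tidy executions, is carried out by a procedure constructible in time $\mathrm{poly}(m)$. So is the test whether the memory represents a state.*

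*Proof.* Consider prefixes of codes with at most $9$ defects. The *type* $\alpha$ of a prefix consists of its length, its last symbol and its number of defects. There are $\mathrm{poly}(m)$ types. By (C1), the number $\#\alpha$ of prefixes of type $\alpha$ can be computed by dynamic programming.

Number these prefixes by $0,\dots,\#\alpha-1$ as follows. Group them by the type of the prefix obtained by deleting the last symbol, and order each group by the number of this shorter prefix. Appending a symbol then adds a constant that depends only on the types. Deleting the last symbol amounts to comparing the number with $\mathrm{poly}(m)$ constants and subtracting one of them. Suffixes are numbered symmetrically, using their first symbols.

We store a code as a prefix of type $\alpha$, a window of at most two symbols, and a suffix of type $\beta$. The register holds $\alpha$, $\beta$, the window and $\ell$. Let $N$ be the number of lists with at most $21$ defects. Then $\#\alpha\cdot\#\beta\le N$, so the two numbers together fit into $w=\lceil\log N\rceil+2$ cells. By Lemma 1(b), $w$ is as claimed.

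The prefix number occupies the leftmost $\lceil\log\#\alpha\rceil$ cells and the suffix number the rightmost $\lceil\log\#\beta\rceil$ cells. The least significant bits are at the two ends, and unused cells hold $0$. A comparison, addition or subtraction with a constant determined by the register takes one sweep over the cells, with a carry in the register.

Between operations, the whole code is stored as a suffix and all scratch bits are $0$. This representation is unique, and its validity is tested by a comparison. We slide the window by first taking a symbol from one side and then giving a symbol to the other side. We reject if a prefix or suffix would get more than $9$ defects. In this way we can read any symbol, change a color, or swap two neighbors by (C2).

To locate a token $x$, set $j=x$ and scan $i=m,\dots,1$. If $e_i=j$, the position is $i$. If $e_i<j$, decrease $j$. Until $x$ is found, $j$ is its rank among the tokens not yet scanned. Every action consists of $\mathrm{poly}(m)$ such operations and needs to remember only $O(1)$ positions and flags. ∎

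We now build the formula $F$, using the standard simulation of small memory by small width (cf. [15]). Every instruction gets fresh variables for the new contents of its cell and of the register, and $\mathrm{poly}(m)$ clauses that express its table. We let every procedure touch every cell.

At a join, the guessed memory consists of fresh variables and is first tested for validity. The three recolorings then start from the same variables. The final variables of the first two are identified with the final variables of the two children.

**Theorem 1 (Treewidth-awareness).** *From a normal program and a TD of width $k$, one can compute in polynomial time the formula $F$ and a TD of $F$ of width at most $\Lambda_3(k)+O(\log k)$. From a path decomposition of width $k$, one obtains a path decomposition of $F$ of width at most $\Lambda_2(k)+O(\log k)$.*

*Proof.* For each instruction, take a bag with the variables of the current memory, the fresh variables, and the variable that is read. Between instructions, take a bag with the current memory. Each procedure yields a path of bags of size $\Lambda_r(k+1)+O(\log k)$. Gluing these paths at their shared memories gives a TD. It is a path if there are no joins. ∎

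**Theorem 2 (Correctness).** *The formula $F$ represents $\Pi$.*

*Proof.* See Appendix A. ∎

## 4 How Much Harder Normal ASP Is than SAT

We next show that a program can use essentially all the information in a colored list, while spending only one atom per token in each bag.

### 4.1 Storing Graphs in Positive Cycles

A *pair* is a set of one or two tokens, and a *graph* is a set of pairs. For a list $W$ and a color $s$, let $E_s(W)$ be the set of pairs $U$ with $W(U)=s$. These are threshold graphs [5] with loops.

A *schedule* is a sequence of stages $(V_1,\varphi_1),\dots,(V_z,\varphi_z)$. Each $V_t$ is a set of tokens, and the stages containing a given token are consecutive. Each $\varphi_t$ is a Boolean formula of fan-in two. Its inputs are the indicator bits of a graph on $V_t$ and one further bit $v_t$.

We use Barrington's theorem [1] in the following form. A formula of depth $d$ can be converted in time $2^{O(d)}$ into an equivalent *branching program* with five states. Such a program reads a fixed sequence of input bits. At each step it updates its state by a fixed function of the state and the bit, and it accepts according to its final state.

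**The program of a schedule.** A *choice atom* $q$ comes with the rules $q\leftarrow\neg\bar q$ and $\bar q\leftarrow\neg q$. Every $v_t$ is a choice atom. A *query* on a pair is a fresh choice atom, whose truth value we call the *answer*.

Let $K_t$ be the number of pairs of $V_t$. Stage $t$ consists of $K_t+1$ *rounds*. A round first makes one query on every pair of $V_t$. It then runs the branching program of $\varphi_t$ and makes a new query whenever a pair is read. Each successive state is stored in three fresh choice atoms. Constraints with only negative literals enforce the start state, the transitions and acceptance.

All queries form one sequence. A token $x$ has a *wire* of atoms $x_0,x_1,\dots,x_{\rm end}$, where the last index is the number of queries on pairs containing $x$. At the $j$-th of these queries, write $x^-=x_{j-1}$ and $x^+=x_j$. We add the following rules.
$$
\begin{aligned}
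&x_0\leftarrow\qquad\qquad\qquad\ x_{\rm end}\leftarrow &&\text{for each token }x &&(1)\\
&\leftarrow\neg x_j &&\text{for each wire atom }x_j &&(2)\\
&x^+\leftarrow x^-,\neg\bar q\qquad x^-\leftarrow x^+,\neg q &&\text{for each query }q\text{ on }U\text{ and }x\in U &&(3)\\
&x^+\leftarrow x^-,y^+\qquad x^-\leftarrow x^+,y^- &&\text{for each query on }U\text{ and distinct }x,y\in U &&(4)
\end{aligned}
$$

Every rule has $O(1)$ atoms and at most two positive body atoms. Sweeping through the queries and transitions gives a path decomposition of width $\max_t|V_t|+O(1)$. A bag holds the current wire atom of every token of $V_t$, at most two more wire atoms, and $O(1)$ choice atoms with their complements. If $|V_t|=O(m)$ and $\varphi_t$ has depth $O(\log m)$ for all $t$, the construction takes time $z\cdot\mathrm{poly}(m)$.

**Example 2.** Suppose that only two queries involve $x$ or $y$, both on $\{x,y\}$, and that they are answered $0$ and then $1$. The rules for $x_1$ with true bodies are $x_1\leftarrow x_0,y_1$ and $x_1\leftarrow x_2,y_1$. The rules for $y_1$ are symmetric. Hence $\{x_1,y_1\}$ is unfounded.

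**Lemma 3 (Pairs can only disappear).**

(a) *Every answer set yields graphs $G_t$ on $V_t$ such that $\varphi_t(G_t,v_t)$ holds, and every pair of $V_t\cap V_{t+1}$ that lies in $G_{t+1}$ also lies in $G_t$.*

(b) *Let $W$ be a $2$-list on all tokens, and fix the bits $v_t$. If for every $t$ the restriction of $E_1(W)$ to $V_t$ satisfies $\varphi_t$, then there is an answer set with these bits.*

*Proof.* (a) All wire atoms are true by (2). Suppose that a query on $U$ is answered $0$ and a later query on $U$ is answered $1$. Let $X$ consist of the wire atoms of the tokens of $U$ between these two queries. It is nonempty and contains no end of a wire. Consider a rule with head in $X$.

If the rule belongs to the earlier query, its head is some $x^+$. Either it is of type (3) and its body is false, or it is of type (4) and its body contains $y^+\in X$. The later query is symmetric. If the rule belongs to a query in between, its body contains a neighboring atom of the same wire, which lies in $X$. So $X$ is unfounded, a contradiction.

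Thus the answers on any one pair change at most once, and only from $1$ to $0$. Among the $K_t+1$ rounds of stage $t$, there is therefore one in which no pair gets two different answers. Let $G_t$ consist of the pairs answered $1$ in that round. Both claims follow.

(b) Answer each query on $U$ by $W(U)$, choose the states accordingly, and make all wire atoms true. This is a model. We prove the true choice atoms and complements first, and then the wires in the order of $W$.

A wire $x$ of color $1$ is proven from $x_0$ forward. At a query answered $1$, we use (3). At a query answered $0$, the other token $y$ of the pair precedes $x$ in $W$. Its wire is already proven, so we use (4). Symmetrically, a wire of color $0$ is proven from $x_{\rm end}$ backward. ∎

### 4.2 Unconditional Tightness of the Reduction to SAT

**Theorem 3 (Tightness).** *Let $r\in\{2,3\}$. For every sufficiently large $k$, there is a normal program of size $\mathrm{poly}(k)$ and treewidth at most $k$ such that every CNF formula representing it has treewidth at least $\Lambda_r(k)-O(\log k)$. For $r=2$, the program has pathwidth at most $k$.*

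*Proof.* Let $m=k-O(1)$. Let $K=m(m+1)/2$ be the number of pairs of $[m]$, and put $\nu=18K$.

*A code for graphs.* There is a linear map $\mathrm{Enc}:\mathbb F_2^K\to\mathbb F_2^\nu$ that sends distinct graphs to words at distance more than $\nu/3$. Indeed, by Hoeffding's inequality, a random linear map sends a fixed nonzero vector to weight at most $\nu/3$ with probability at most $e^{-\nu/18}<2^{-K}$. It follows that

$(*)$ at most two graphs have codewords with prescribed values on a given set of at least $\nu/2$ coordinates.

For three such graphs, each remaining coordinate would contribute at most $2$ to the sum of the three distances. That sum would then be at most $\nu$, which is impossible.

*The program.* By Lemma 1(a), there are numbers $k_0,\dots,k_{r-1}$ with sum $K$ such that at least $2^{\Lambda_r(m)}/(K+1)^2$ defect-free $r$-lists $W$ satisfy $|E_s(W)|=k_s$ for all $s$. Call these lists *good*.

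For each color $s$, let *arm $s$* be the program of a schedule with $\nu$ stages on the tokens $[m]$. Its $t$-th formula states that $|G|=k_s$ and $v_{s,t}=\mathrm{Enc}(G)_t$. This has depth $O(\log m)$, since counting does. The arms use disjoint atoms, except that for each token $x$ they share $x_{\rm end}$. We delete the facts $x_{\rm end}\leftarrow$.

Gluing the $r$ path decompositions at a bag of the shared atoms gives width $m+O(1)\le k$. For $r=2$, the result is a path. Let $S$ be the set of restrictions of answer sets to the atoms $v_{s,t}$.

*Every element of $S$ encodes a partition of the pairs.* The proof of Lemma 3(a) applies within each arm, since it involves no end of a wire. The graphs of arm $s$ form a decreasing chain and all have size $k_s$. So they equal one graph $G^s$, and the atoms $v_{s,t}$ spell $\mathrm{Enc}(G^s)$.

Suppose a pair $U$ lies in no $G^s$. Then every arm has a query on $U$ answered $0$. Take the wire atoms of the tokens of $U$ after these queries, including the shared ends. They form an unfounded set by the case distinction of Lemma 3(a). Hence the graphs $G^s$ cover all $K$ pairs. As their sizes sum to $K$, they form a partition. In particular, any $r-1$ of them determine the last.

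*The set $S$ is large.* Let $W$ be good. In arm $s$, answer the queries according to $E_s(W)$, and set the other choice atoms accordingly. Treat the tokens in the order of $W$. For a token $x$ of color $s$, prove its wire in arm $s$ forward. Then prove its wires in the other arms backward from $x_{\rm end}$.

If the required rule (3) has a false body at a query on $U$, then $W(U)\ne s$. So the other token of $U$ precedes $x$, and (4) applies. We obtain an answer set, and Lemma 1(c) gives
$$|S|\ge2^{\Lambda_r(m)}/(K+1)^2 .$$

*The width of a representation.* Let $F$ represent the program, and take a nice TD of $F$ with tree $T$ and width $w$. Assign each variable $v_{s,t}$ to a node containing it. For each arm $s$, choose a centroid $t_s$: every component of $T-t_s$ is assigned at most half of the variables $v_{s,1},\dots,v_{s,\nu}$. Let $t^*$ be $t_0$ if $r=2$, and the median of $t_0,t_1,t_2$ if $r=3$.

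Each of the at most three components $T_j$ of $T-t^*$ contains $t_s$ for at most one $s$. Let $X_j$ be the set of variables that occur only in bags of $T_j$. If $t_s\notin T_j$, then $T_j$ lies within one component of $T-t_s$. Hence, for at least $r-1$ arms, $X_j$ contains at most half of the arm's variables $v_{s,t}$.

Fix an assignment of $\chi(t^*)$ that extends to a model of $F$. Its extensions to the different sets $X_j$ can be combined freely. So they yield a product set $\prod_jP_j$ inside $S$, where $P_j$ consists of assignments of the variables $v_{s,t}\in X_j$.

Fix all factors but $P_j$. By $(*)$, at most two graphs remain possible for each of $r-1$ arms, and these determine the last arm. Thus $|P_j|\le4$, and the product has at most $64$ elements. These products cover $S$, so $|S|\le64\cdot2^{w+1}$. This gives $w\ge\Lambda_r(m)-O(\log m)=\Lambda_r(k)-O(\log k)$. ∎

### 4.3 Reducing from SAT to ASP

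Let $F$ be a CNF formula with a nice path decomposition of width $w$. Let $\kappa(w)$ be the least $k$ with $\Lambda_2(k)\ge w$. Put $m=\kappa(w)+m_0$ for a sufficiently large constant $m_0$, so that $\Lambda_2(m-2)\ge w+1$. In this subsection, $r=2$.

Satisfiability of $F$ is checked by a fixed sequence of nondeterministic *bit operations* on a tape of $w+1$ bits and a flag. When a variable is introduced, we guess the bit in its slot. For each clause, at a node covering it, we visit the slots of its variables and record in the flag whether some literal is true. We reject if none is. Each operation touches one tape bit.

We first store this tape in a $2$-list, in such a way that it can be updated by moving two tokens at a time. We then turn these updates into a schedule.

**Keeping a tape in a list.** Let $\Sigma_0=\{(0,0)\}$. The next lemma encodes blocks of bits into defect-free codes, from the left or from the right, with a small carry.

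**Lemma 4 (Two stacks).** *In time $\mathrm{poly}(m)$ one can compute the following:*

- *integers $n_1,\dots,n_m\ge0$ with $2^{n_i}\le3m$ and $\sum_in_i\ge\lfloor\Lambda_2(m-2)\rfloor$;*
- *integers $A_i(a)$ for $0\le i\le m$ and $B_i(a)$ for $1\le i\le m+1$, where $a\in\Sigma_i$, all lying in $[8(m+1)]$;*
- *for $i\in[m]$, $a\in\Sigma_{i-1}$ and $b\in\Sigma_{i+1}$, injections*
$$
\begin{aligned}
L_{i,a}&:[A_{i-1}(a)]\times\{0,1\}^{n_i}\longrightarrow\{(a',c): a'\in\Sigma_i,\ a\to a',\ c\in[A_i(a')]\},\\
R_{i,b}&:[B_{i+1}(b)]\times\{0,1\}^{n_i}\longrightarrow\{(b',d): b'\in\Sigma_i,\ b'\to b,\ d\in[B_i(b')]\}.
\end{aligned}
$$

*Proof.* Let $\gamma_i$ be the largest positive integer with $(1+1/\gamma_i)^i\ge2$, and put $\beta_i=1+1/\gamma_i$. The $\beta_i$ are nonincreasing. By maximality, $2\le\beta_i^i\le(1+\frac1{2\gamma_i})^{2i}<4$. Since $\gamma_i=\lfloor1/(2^{1/i}-1)\rfloor$ and $x\le e^x-1\le x/(1-x)$ for $0<x<1$, we have
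$$(i-2)/\ln2\le\gamma_i\le i/\ln2 .$$

Put $\Gamma_i=\gamma_1\cdots\gamma_i$, with $\Gamma_0=1$, and
$$n_i=\lfloor\log\Gamma_i\rfloor-\lfloor\log\Gamma_{i-1}\rfloor,\qquad\theta_i=\Gamma_i/2^{\lfloor\log\Gamma_i\rfloor}\in[1,2).$$
Then $\gamma_i=2^{n_i}\theta_i/\theta_{i-1}$ and $\Gamma_m\ge(m-2)!/(\ln2)^{m-2}$. This gives both claims on the $n_i$.

For $(e,s)\in\Sigma_i$, define the weights $h_i(e,s)=\beta_i^{-e}\in[\frac14,1]$ and $g_i(e,s)=\beta_i^{e-1}\in[1,4]$, and let $h_0=1$. For $a=(e,s)\in\Sigma_{i-1}$ and $b=(e',s')\in\Sigma_{i+1}$, summing geometric series gives
$$
\begin{aligned}
\sum_{a':\,a\to a'}h_i(a')&=\gamma_i\big(1-2\beta_i^{-i}+\beta_i^{-e}\big)\ge\gamma_i\,h_{i-1}(a),\\
\sum_{b':\,b'\to b}g_i(b')&=\gamma_i\big(\beta_i^{i}-2+\beta_i^{e'-1}\big)\ge\gamma_i\,g_{i+1}(b).
\end{aligned}
$$

Now set
$$A_i=\lfloor8(i+1)\,h_i/\theta_i\rfloor,\qquad B_i=\lfloor(m+2-i)\,g_i\,\theta_{i-1}\rfloor .$$
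These values lie in $[8(m+1)]$. Since $8h_i/\theta_i\ge1$ and $g_i\theta_{i-1}\ge1$, we have $A_i\ge8i\,h_i/\theta_i$ and $B_i\ge(m+1-i)\,g_i\theta_{i-1}$. Therefore
$$
\begin{aligned}
\sum_{a':\,a\to a'}A_i(a')&\ge2^{n_i}\cdot8i\,h_{i-1}(a)/\theta_{i-1}\ge2^{n_i}A_{i-1}(a),\\
\sum_{b':\,b'\to b}B_i(b')&\ge2^{n_i}(m+1-i)\,g_{i+1}(b)\,\theta_i\ge2^{n_i}B_{i+1}(b).
\end{aligned}
$$
So the injections exist. All numbers are rationals with $\mathrm{poly}(m)$ bits, and all tables have size $\mathrm{poly}(m)$. ∎

Pad the tape and cut it into blocks $u_i\in\{0,1\}^{n_i}$. A *configuration* consists of a code $\sigma_1\cdots\sigma_m$ and a register. Fix $\sigma_0=(0,0)$, $\sigma_{m+1}=(1,0)$ and $c_0=d_{m+1}=1$. The configuration *holds* the tape $u_1\cdots u_m$ with *head* $p$ if
$$(\sigma_i,c_i)=L_{i,\sigma_{i-1}}(c_{i-1},u_i)\ \text{ for }i<p,\qquad(\sigma_i,d_i)=R_{i,\sigma_{i+1}}(d_{i+1},u_i)\ \text{ for }i>p,$$
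and the register contains $c_{p-1}$, $u_p$, $d_{p+1}$ and the flag. The symbol $\sigma_p$ is arbitrary. The *initial configuration* is a fixed one that holds the zero tape with head $1$.

**Steps.** We define a sequence of steps $t=1,\dots,z$. Each step consists of a relation $\mathcal R_t$ between configurations and a set $Y_t\subseteq[m]$, which is empty unless stated otherwise.

For each bit operation, we move the head to the relevant block and then perform the operation in one step that changes only the register. The head moves from $p$ to $p+1$ as follows. Moves to the left are symmetric.

1. One step leaves the code unchanged and computes
$$(a,c_p)=L_{p,\sigma_{p-1}}(c_{p-1},u_p),\qquad(d_{p+2},u_{p+1})=R_{p+1,\sigma_{p+2}}^{-1}(\sigma_{p+1},d_{p+1}).$$
The new register contains $c_p$, $u_{p+1}$, $d_{p+2}$, the flag, and the *target* $a$.
2. A series of steps allows any change of $\sigma_p$ and no other change. Their sets $Y_t$ run $m$ times through all pairs of $[m]$.
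3. One step leaves the code unchanged, requires $\sigma_p=a$, and erases the target.

We have $z=\mathrm{poly}(n)$, and the register has $O(m^4)$ possible contents, which we number from $0$. A *computation* is a sequence of configurations $C_0,\dots,C_z$ such that $C_0$ is initial and $(C_{t-1},C_t)\in\mathcal R_t$ for all $t$.

**Lemma 5 (Local updates).** *A computation exists if and only if $F$ is satisfiable. In that case, there is one with the following properties.*

(i) *The list of each $C_t$ has a position $p_t$ that takes part in all of its defects.*

(ii) *The lists of $C_{t-1}$ and $C_t$ coincide after deleting the tokens of $Y_t$.*

*Proof.* By injectivity, a head move turns a configuration that holds a tape into one that holds the same tape with the new head. So every computation simulates an accepting execution of the bit operations. Conversely, every accepting execution can be simulated.

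By (C1) and Lemma 4, all defects involve the head position, also while its symbol changes. This gives (i). The target is reached by at most $m-1$ changes of $e_p$ by $\pm1$ and one change of color. By (C3), each change affects at most two tokens. We perform one change in each pass through the pairs, at the step whose $Y_t$ consists of the affected tokens. This gives (ii). ∎

**The schedule.** Configuration $C_t$ is stored on a *frame* $D_t$. It consists of $m$ *data* tokens named $1,\dots,m$, four *marker* tokens and ten *digit* tokens. The frames $D_{t-1}$ and $D_t$ share the data tokens whose names are not in $Y_t$. All other tokens of $D_t$ are new. The markers will shield the defects, and the digits will hold the register and a checksum.

Let $G$ be a graph on a frame. Let $\mu(G)$ be the number of its pairs that consist of data and marker tokens. The *value* of a digit token $g$ is the number of data tokens $x$ with $\{g,x\}\in G$. We read the ten values as two five-digit numbers $\rho(G)$ and $\rho'(G)$ in base $m+1$. We call $G$ *balanced* if
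$$\mu(G)+\rho(G)+\rho'(G)=m^5 .$$

We *decode* $G$ into a configuration as follows. The register has content number $\rho(G)$. A data or marker token $x$ gets color $1$ iff $\{x\}\in G$. For two such tokens, write $x\lhd y$ if their colors differ and the indicator bit of $\{x,y\}$ equals the color of $x$. Write $x\ll y$ if $x\lhd y$, or if $x\lhd v\lhd y$ for some data or marker token $v$.

A data token $x$ *precedes* a data token $y$ if $x\ll y$, or if neither $x\ll y$ nor $y\ll x$ holds and $x$ has the smaller name. Decoding fails if this is not a linear order or if $\rho(G)$ numbers no register content. Otherwise, we take the code of the resulting list.

Stage $t$ has the tokens $V_t=D_{t-1}\cup D_t$. The formula $\varphi_t$ ignores $v_t$. It states that the restrictions of the graph to $D_{t-1}$ and $D_t$ are balanced and decode into configurations related by $\mathcal R_t$. For $t=1$, the first configuration must also be the initial one. Let $\Pi_F$ be the program of this schedule.

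**Correctness and Runtime Analysis.**

**Theorem 4 (Correctness).** *The program $\Pi_F$ has an answer set if and only if $F$ is satisfiable.*

*Proof.* See Appendix B. ∎

**Theorem 5 (Pathwidth-awareness).** *Given $F$ with a path decomposition of width $w$, one can compute in polynomial time the program $\Pi_F$ and a path decomposition of it of width at most $\kappa(w)+O(1)$. Every rule has $O(1)$ atoms and at most two positive body atoms.*

*Proof.* We have $|V_t|\le m+30$, and every token occurs in consecutive stages. By Section 4.1, it suffices to construct each $\varphi_t$ with depth $O(\log m)$ in time $\mathrm{poly}(m)$.

This is possible for conjunctions, disjunctions and sums of $\mathrm{poly}(m)$ bits, and for any function of $O(\log m)$ bits given by its table. Constantly many layers of these operations compute $\varphi_t$:

- The precedence relation and the test for linearity use conjunctions and disjunctions.
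- The position of a data token, its entry $e$ in the code, the number $\mu$ and the digit values are sums of bits.
- Each symbol $\sigma_i$ is selected by a disjunction over the data tokens.
- Balance is a condition on $O(\log m)$ bits.
- The relation $\mathcal R_t$ and the test for the initial configuration each consist of equalities of symbols and one condition on $O(\log m)$ bits. ∎

### 4.4 Consequences for the Runtime

For pathwidth, Theorem 1 already yields runtime $2^{\Lambda_2(k)}\cdot\mathrm{poly}(n)$. For treewidth, Theorem 3 shows that no representing formula has such a small width in general. A direct algorithm still achieves this runtime.

**Proposition 1 (Runtime).** *Given a normal program with a TD of width $k$, consistency can be decided in time $k!/(\ln2)^k\cdot\mathrm{poly}(n)$.*

*Proof.* See Appendix C. ∎

We can now state the main lower bound.

**Theorem 6 (Lower bound).** *Consider normal programs given with a path decomposition of width $k$, and CNF formulas given with a path decomposition of width $w$. In each row of the table, the runtime on the left is achievable if and only if the runtime on the right is. Factors $\mathrm{poly}(n)$ are omitted.*

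| | Consistency of normal programs | SAT |
|---|---|---|
| (a) | $k!\,(\ln2)^{-k}/k^{\omega(1)}$ | $2^w/w^{\omega(1)}$ |
| (b) | $k!\,b^k$ for some $0<b<1/\ln2$ | $2^{w-\Omega(w/\log w)}$ |
| (c) | $(k!)^{1-\varepsilon}$ for some $\varepsilon>0$ | $2^{(1-\delta)w}$ for some $\delta>0$ |
| (d) | $2^{o(k\log k)}$ | $2^{o(w)}$ |

*The implications from left to right also hold for algorithms that take a TD of width $k$.*

*Proof.* We use Theorems 4 and 5 from left to right, and Theorems 1 and 2 from right to left. By adding dummy facts or unit clauses to a bag, we make the output width equal to its stated upper bound. In both directions the two widths then satisfy
$$w=\Lambda_2(k)\pm O(\log k).$$
So $2^w$ and $k!/(\ln2)^k$ differ by a factor $k^{O(1)}$. Further, $w\sim k\log k\sim\log k!$, which gives $\log w=\Theta(\log k)$ and $k=\Theta(w/\log w)$. Substituting these relations proves each row. The last claim holds because every path decomposition is a TD. ∎

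Long clauses can be split at an additive constant cost in pathwidth. Hence the right side of (c) says that the Primal Pathwidth SETH [16] fails, and that of (d) says that the Pathwidth ETH [21] fails. Row (d) identifies the exact assumption behind the pathwidth bound of [13] when a decomposition is given.

Rows (a) and (b) rely on the additive precision of Theorem 5. A reduction to width $(1+o(1))\,w/\log w$ would not suffice for them. Assuming that the right sides of (a) or (b) are impossible is at least as strong as assuming the Primal Pathwidth SETH. Even the small saving in (a), however, would prove a circuit lower bound.

**Corollary 1 (Barrier).** *If consistency of normal programs with a given TD of width $k$ can be decided in time $k!\,(\ln2)^{-k}/k^{\omega(1)}\cdot\mathrm{poly}(n)$, then $\mathrm E^{\mathrm{NP}}$ does not have polynomial-size Boolean formulas.*

*Proof.* Take a Boolean formula with $N$ inputs and size $\mathrm{poly}(N)$. In its Tseitin encoding, the gate variables induce a graph of treewidth at most $2$, and hence of pathwidth $O(\log N)$. Adding the inputs to all bags gives a path decomposition of width $N+O(\log N)$. By Theorem 6(a), satisfiability is decided in time $2^N/N^{\omega(1)}$. Williams [23] proved that such algorithms, for all polynomial formula sizes, imply the stated lower bound. ∎

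**Corollary 2 (Tightness of the reduction to ASP).** *Unless SAT has the runtime of Theorem 6(a), no polynomial-time reduction turns formulas with path decompositions of width $w$ into normal programs with TDs of width $\kappa(w)-\omega(1)$.*

*Proof.* We have $\Lambda_2(\kappa(w)-\omega(1))=w-\omega(\log w)$. Apply Proposition 1. ∎

## 5 Discussion, Conclusion, and Future Work

For pathwidth, normal programs of width $k$ and formulas of width $\log(k!/(\ln2)^k)$ reduce to each other in polynomial time, up to an additive constant in $k$. For treewidth, an atom at a join may be proven in any of three directions, and translations that preserve answer sets must pay for this. In the worst case, such a translation followed by the usual $2^w$ dynamic programming loses a factor $(\ln2/\ln\frac32)^k\approx1.71^k$ against Proposition 1, up to polynomial factors.

Our reductions minimize width at the price of large polynomials in size, and we do not claim that they are practical. Two questions remain open. The first is the best width of a program that simulates a formula of *treewidth* $w$, up to an additive constant; Section 4.3 covers only path decompositions. The second is whether a polynomial-time reduction to SAT that preserves only consistency can achieve treewidth $\Lambda_2(k)+O(\log k)$.

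## Appendix A: Correctness of the Reduction of Section 3

*Proof of Theorem 2.* By Lemma 2, a set $M\subseteq\mathrm{at}(\Pi)$ extends to a model of $F$ iff the verifier has a tidy accepting execution on $M$. We show that this holds iff $M$ is an answer set.

"⇒": Live tokens are always slots of bag atoms. An atom has the same status, live or dead, at adjacent nodes that contain it. This status is compared with $M$ when the atom is forgotten. So the live tokens at node $t$ are those of $M\cap\chi(t)$, and the rule actions ensure that $M$ is a model.

Let $\phi$ be the map on colors that sends $i$ to $j$ and fixes the others. During a recoloring $i\mapsto j$, the value $\phi(W(X))$ is constant for every nonempty set $X$ of tokens. At the end no token has color $i$. So the recoloring replaces $W(X)$ by $\phi(W(X))$.

Suppose $U\subseteq M$ is nonempty and unfounded. We prove the following invariant for every node $t$, from the end of its own action onward:

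> If $U$ meets a bag at or below $t$, then $U_t=U\cap\chi(t)$ is nonempty and the current list satisfies $W(U_t)=0$.

The invariant is vacuous at leaves. It is not affected by shuffles or by actions on atoms outside $U$. The other cases are as follows.

- *Introduce $a\in U$.* The first token of $U_t$ is $a$ or the previous first token. Both have color $0$.
- *A rule recolors its head $h\in U$.* Since $U$ is unfounded, a positive body atom in $U$ precedes $h$. So $h$ is not the first token of $U_t$.
- *Forget $a\in U$.* The token $a$ has color $1$, so it is not first. The first token remains.
- *Join.* By the invariant at some child, $U$ meets the common bag, so the invariant applies at both children. The first child gives $W^*(U_t)\ne1$, and the second gives $W^*(U_t)\ne2$. Hence $W^*(U_t)=0$, and the recoloring $2\mapsto1$ keeps this value.

At the root, whose bag is empty, the invariant is a contradiction. So $M$ is an answer set.

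"⇐": Fix a linear order $\prec$ that proves $M$, and one proving rule for each atom. We first describe *ideal* states. Their live tokens are the true bag atoms, ordered by $\prec$, and their dead tokens have color $0$. A live token has color $1$ iff its proving rule has been processed in the current subtree. In $W^*$, it has color $1$ or $2$ if this happened in the subtree of the first or second child, and color $0$ otherwise. Up to the order of dead tokens, the actions and recolorings lead from ideal states to ideal states and never reject.

It remains to make this execution tidy. Call two states *equivalent* if they differ by swaps allowed in shuffles. Every state is equivalent to a unique *sorted* state, in which all runs of the live part and of the dead part are increasing. The tidy execution passes through the sorted versions of the states above. In particular, the equalities required at joins hold.

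Every action, and every single step of a recoloring, moves or recolors one token $x$. Delete $x$ from the list. Cut the rest at the old place of $x$, at its new place, and between live and dead tokens. Sort all runs within each piece, and put $x$ back at its old place.

The resulting state is equivalent to the original one and has the same tokens before $x$. So the action is still allowed, and its result is equivalent to the intended one. Throughout the action there are at most $3+2=5$ defects.

Finally, insertion sort turns a state with at most $5$ defects into its sorted version by at most $m^2$ allowed swaps. At any time the list consists of a sorted prefix, one traveling token, and an untouched suffix. The prefix has at most one defect, at the border between live and dead tokens. The junction with the suffix adds at most one, the suffix at most five, and the traveling token at most two. So there are at most $9$ defects. Using such a shuffle backward before each action and forward after it yields a tidy execution. ∎

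## Appendix B: Correctness of the Reduction of Section 4.3

*Proof of Theorem 4.* "⇒": Take the graphs $G_1,\dots,G_z$ of Lemma 3(a). For $1\le t<z$, let $G$ and $G'$ be the restrictions of $G_t$ and $G_{t+1}$ to $D_t$. Then $G'\subseteq G$, and both are balanced.

Deleting pairs cannot increase $\mu$, $\rho$ or $\rho'$. As their sum is $m^5$ for both graphs, all three numbers agree. Equality of $\mu$ means that $G$ and $G'$ coincide on the data and marker tokens. Together with equality of $\rho$, this shows that they decode into the same configuration. The decoded configurations therefore form a computation, and $F$ is satisfiable by Lemma 5.

"⇐": Take a computation with properties (i) and (ii) of Lemma 5. For each $t$, we extend the list of $C_t$ to a $2$-list $W_t$ on $D_t$.

*Markers.* Insert two markers of colors $0$ and $1$ directly before position $p_t$, and the other two in the same way directly after it. In the graph $E_1$ of this list, $x\lhd y$ holds iff $x$ comes before $y$ and their colors differ. So $x\ll y$ implies that $x$ comes first.

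Suppose two data tokens are not related by $\ll$ in either direction. Then they lie in one run, with no markers between them. By (i) there is no defect between them, so the smaller name comes first. Hence decoding recovers the list of $C_t$.

*Digits.* The value $\mu=O(m^2)$ is now fixed. Let $\rho=O(m^4)$ be the number of the register content, and put $\rho'=m^5-\mu-\rho$. Since $m\ge m_0$ is large, both $\rho$ and $\rho'$ are nonnegative and less than $(m+1)^5$.

Let $j$ be the number of data tokens of color $1$. The value of a digit token of color $0$ is the number of data tokens of color $1$ before it. By choosing its place, we obtain any value in $\{0,\dots,j\}$. The value of a digit token of color $1$ is $m$ minus the number of data tokens of color $0$ before it. This gives any value in $\{j,\dots,m\}$. So we can insert the ten digit tokens independently to spell $\rho$ and $\rho'$. Then $E_1(W_t)$ is balanced and decodes into $C_t$.

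*Merging.* Suppose that $W_0,\dots,W_{t-1}$ are restrictions of one list on $D_0\cup\dots\cup D_{t-1}$. This list shares with $W_t$ only the data tokens with names outside $Y_t$. By (ii), the two lists agree on the order and colors of these tokens, so they have a common extension.

By induction, there is a $2$-list $W$ on all tokens whose restriction to each $D_t$ is $W_t$. The graph $E_1(W)$ satisfies every $\varphi_t$, and Lemma 3(b) yields an answer set. ∎

## Appendix C: The Algorithm of Section 4.4

*Proof of Proposition 1.* A *pattern* on a set $X$ is a map $f:X\to[0,\infty]$, taken up to increasing bijections of $[0,\infty]$. Its sign is $\mathrm{sgn}(f)=(-1)^j$, where $j$ is the number of its distinct values in $(0,\infty)$. A pattern on $m\ge1$ elements is an ordered partition together with two bits, which say whether the first class is at $0$ and the last class at $\infty$. So there are at most $2N_2(m)\le4\cdot2^{\Lambda_2(m)}$ patterns.

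Let $M_f$ be the set of atoms with finite value. We say that $f$ *respects* a rule with positive body $b_1,\dots,b_i$ if the body is false in $M_f$, or if the rule has a head $h$ with $f(h)\le\max\{0,f(b_1),\dots,f(b_i)\}$. Let $Z$ be the sum of the signs of all patterns on $\mathrm{at}(\Pi)$ that respect every rule.

*The value of $Z$.* A pattern respects every rule iff $M_f$ is a model and every set $\{a\in M_f:f(a)\ge s\}$ with $s>0$ is unfounded. So for a model $M$, these patterns with $M_f=M$ correspond to the chains $U_1\supsetneq\dots\supsetneq U_j$ of nonempty unfounded subsets of $M$. Such a chain has sign $(-1)^j$.

If $M$ is an answer set, only the empty chain exists, and it contributes $1$. Otherwise, the union $U^*$ of all unfounded subsets is nonempty and unfounded. Adding or removing $U^*$ is a sign-reversing involution on the chains, so they contribute $0$. Hence $Z\ne0$ iff $\Pi$ is consistent.

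*Computing $Z$.* For a function $g$ on the patterns on $X\cup\{x\}$, where $x\notin X$, and a pattern $f$ on $X$, define
$$(S_xg)(f)=\sum_{f'\text{ extends }f}\mathrm{sgn}(f)\,\mathrm{sgn}(f')\,g(f').$$
An extension places $x$ on a point of $f(X)\cup\{0,\infty\}$, with weight $+1$, or in an open interval between consecutive points, with weight $-1$. The operators $S_x$ have three properties.

- They commute, because their composition is the signed sum over all extensions.
- Factors that do not depend on $x$ can be pulled out of $S_x$.
- If $g$ depends only on the restriction to $Y\cup\{x\}$ for some $Y\subseteq X$, then $S_xg$ can be computed on $Y$ alone. Indeed, an additional point splits an interval of weight $-1$ into pieces of total weight $-1+1-1=-1$, on which $g$ is constant.

Now $Z$ is obtained by applying all $S_x$ to the product of the indicator functions of the rules. By the three properties, the usual variable elimination along a nice TD computes it. The table of a node is a function on the patterns of its bag, and a leaf holds the value $1$. An introduce node looks up the restricted pattern, a join multiplies pointwise, and a forget node applies $S_x$. The indicator of each rule is multiplied in at one node that covers the rule.

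Every table has at most $4\cdot2^{\Lambda_2(k+1)}$ entries. Each entry is an integer of absolute value at most $(n+2)^n$ and is computed in time $\mathrm{poly}(n)$. The total time is $k!/(\ln2)^k\cdot\mathrm{poly}(n)$. ∎
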